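# Last-Iterate Convergence Rates of Optimistic Matrix Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Optimistic Matrix Multiplicative Weights Update (OMMWU) in quantum zero-sum games and determine the games in which its last iterate converges linearly, a question raised by Su, Vlatakis-Gkaragkounis and Xiong. If the game has a full-rank equilibrium, every run converges linearly to the equilibrium closest to its initialization in relative entropy. In every other game, linear convergence fails from almost every initialization. For almost every such game, the ranks of the two equilibrium states then decide the rate. Equal ranks give a duality gap of order $t^{-2}$. Unequal ranks give a gap of order $t^{-1/2-\Theta(\eta)}$ for small step sizes $\eta$, which is slower than the averaged iterate.

**Index Terms:** Matrix Mirror Descent, Quantum Zero-Sum Games, Last-Iterate Convergence, Implicit Bias

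## I. Introduction

No-regret players in a zero-sum game approach an equilibrium on average, but the strategies they actually play may cycle. Optimistic algorithms were designed in part to remove this cycling. On the simplex, their last iterate eventually converges much faster than their average. Much less is known when the strategies are density matrices, as they are in quantum games.

The standard optimistic method in this setting is OMMWU [1], the optimistic mirror descent of the von Neumann entropy. Let $z_t$ be the pair of states played at time $t$, let $F$ be the gradient operator of the game, and let $\Lambda$ apply $k\mapsto e^k/\operatorname{Tr}e^k$ for each player. Starting from $\hat z_0=z_0$, the update is
$$z_{t+1}=\Lambda(\log\hat z_t-\eta Fz_t),\qquad \hat z_{t+1}=\Lambda(\log\hat z_t-\eta Fz_{t+1}).\tag{1}$$

For classical matrix games with a unique equilibrium, [2] proved convergence of the last iterate and [3] proved a linear rate. The uniqueness assumption has since been removed from both statements [4], [5]. For quantum games, [1] proved that the averaged iterate has duality gap $O(1/t)$. Su, Vlatakis-Gkaragkounis and Xiong [6] proved linear convergence of Euclidean methods when a full-rank equilibrium exists. They also analyzed a regularized variant of OMMWU and ruled out rates for (1) that are uniform over games. They left open the characterization of the games in which OMMWU enjoys a similar speed-up, as well as a conjecture that a unique equilibrium suffices. The same authors later gave lower bounds for particular games with one qubit per player [7]. One obstacle to a general theory is that Bregman convergence and norm convergence differ on non-polyhedral domains [8].

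We characterize linear convergence for all games, up to a null set of initializations. For almost every game and almost every initialization, we obtain the following rates.

| Equilibrium states | Duality gap of the last iterate |
|---|---|
| Both of full rank | $e^{-\Omega(t)}$ |
| Equal ranks, not both full | $\Theta(t^{-2})$ |
| Unequal ranks, $\eta$ small | $t^{-1/2-\Theta(\eta)}$, averaged over $[t,2t]$ |

The full-rank case uses an argument of Akhtiamov, Ghane, Pooladzandi and Hassibi for matrix mirror descent [9]; see also [10]. The dual iterates stay in one affine space, and an orthogonal splitting of the error turns this into an error bound. For the other cases we split the relative entropy into a kinetic and a potential part, and compare them using the virial identity of classical mechanics.

## II. Notation and Problem Formulation

### A. The problem

We write pairs of Hermitian matrices of sizes $n_1,n_2$ as block-diagonal matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. A pair is *traceless* if both members are. It is *scalar* if both members are multiples of the identity. The set of pairs of density matrices is $\mathcal Z$.

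**Definition 1 (Quantum Zero-Sum Game).** A Hermitian matrix $U$ defines the payoff $\operatorname{Tr}[U(X\otimes Y)]=\langle X,\Xi Y\rangle$, which $X$ minimizes and $Y$ maximizes. For $z=(X,Y)$ we set
$$Fz=(\Xi Y,-\Xi^\dagger X),\qquad \operatorname{Gap}(z)=\max_{w\in\mathcal Z}\langle -Fz,w\rangle .$$

The operator $F$ is skew-adjoint. Subtracting a multiple of the identity from $U$ changes neither the iterates, nor the gap, nor the action of $F$ on traceless pairs. We therefore always compute $F$ after shifting the value of the game to zero. Then $Fz\succeq-\operatorname{Gap}(z)I$, and $z$ is an equilibrium exactly when $Fz\succeq0$. In that case $z$ and $Fz$ have orthogonal ranges.

**Definition 2 (Regular Game).** An equilibrium $z$ is *strictly complementary* if $z+Fz\succ0$. A game is *regular* if its equilibrium is unique and strictly complementary.

### B. Optimization Framework

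**Definition 3 (Run).** A *run* is the sequence (1) started from a positive definite $z_0\in\mathcal Z$. It *converges linearly* if $\operatorname{Gap}(z_t)$ decays exponentially. "Almost every run" refers to Lebesgue measure on $z_0$.

We regard the logits $k_t=\log z_t$ modulo scalar pairs. With $z_{-1}=z_0$, they satisfy
$$k_{t+1}=k_t-\eta F(2z_t-z_{t-1}).\tag{2}$$

### C. Mathematical Preliminaries

The relative entropy is $D(w\|z)=\langle w,\log w-\log z\rangle$. Let $\|\cdot\|_1$ be the Euclidean combination of the two trace norms. Let $\|\cdot\|_\circ$ be the Euclidean combination of the two operator norms, minimized over scalar shifts. Pinsker's inequality gives
$$D(w\|z)\ge\tfrac12\|w-z\|_1^2,\qquad \|\Lambda(k)-\Lambda(k')\|_1\le\|k-k'\|_\circ .$$
If $\|U\|_{op}\le1$, then $\|Fe\|_\circ\le\|e\|_1$ for traceless $e$.

For one player and $k=\operatorname{diag}(\kappa_i)$, the Daleckii–Krein formula reads
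$$\langle h,\Lambda'(k)h\rangle=\frac1{\operatorname{Tr}e^k}\sum_{i,j}|h_{ij}|^2\,\frac{e^{\kappa_i}-e^{\kappa_j}}{\kappa_i-\kappa_j}-\langle\Lambda(k),h\rangle^2.\tag{3}$$
Every complex matrix satisfies $\|e^M\|_{op}\le\exp\lambda_{\max}(\frac{M+M^*}{2})$. By Cauchy's estimates, $\Lambda'$ is therefore globally Lipschitz.

**Definition 4 (Blocks).** Let $P$ project onto the largest support of an equilibrium, and let $Q=I-P$. We use three spaces of pairs:

- $\mathcal A$ consists of the traceless pairs supported on $P$.
- $\mathcal B$ consists of the off-diagonal pairs, $b=PbQ+QbP$.
- $\mathcal C$ consists of the pairs supported on $Q$.

Modulo scalars, every pair is uniquely $a+b+c$ with terms in these spaces, and we use this representative. Let $\pi_A,\pi_B$ be the orthogonal projections onto $\mathcal A,\mathcal B$. Put
$$F_A=\pi_AF|_{\mathcal A},\qquad\mathcal N=\ker F_A,\qquad q(z)=\operatorname{Tr}(Qz).$$
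We write $\Lambda_P$ for the map $\Lambda$ on the range of $P$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the game, on $\eta$ and, unless stated otherwise, on the run. We write $\Delta u_t=u_{t+1}-u_t$.

## III. Main Results and Applications

**Assumption 1.** Throughout, $\|U\|_{op}\le1$ and $0<\eta\le1/8$.

**Theorem 1 (Linear Convergence and the Implicit Bias).**

(a) If some equilibrium is positive definite, then every run converges linearly. Its limit minimizes $D(\cdot\|z_0)$ over the equilibria.

(b) Otherwise, the initializations whose runs converge linearly form a null set. This set is empty if no equilibrium is strictly complementary.

Consider now a regular game with equilibrium $z_*$ and slack $S=Fz_*$. If $\mathcal N\ne\{0\}$, let $\mu_-\le\mu_+$ be the extreme values of
$$\frac{2\operatorname{Tr}[z_*(Fx)S^{+}(Fx)]}{\langle x,\log'(z_*)\,x\rangle},\qquad x\in\mathcal N\setminus\{0\}.$$
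Here $S^+$ is the pseudoinverse, and $\log'$ is the derivative of the matrix logarithm on the range of $P$. These numbers depend only on the game, and Lemma 5 shows that they are positive. If $\mathcal N=\{0\}$, put $\mu_\pm=0$.

**Theorem 2 (Convergence Rate).** Suppose that the game is regular and that $z_*$ is not positive definite. Then every run converges to $z_*$, at the following rate.

(a) If $\mathcal N=\{0\}$, then every run either converges linearly or satisfies
$$\|z_t-z_*\|\asymp t^{-1},\qquad\operatorname{Gap}(z_t)\asymp t^{-2}.$$
Almost every run is of the second kind.

(b) If $\mathcal N\ne\{0\}$, then every run satisfies $\operatorname{Gap}(z_t)\lesssim t^{-\min(1,\,1/2+\eta\mu_-)}$. If also $\eta\mu_+<1/2$, then almost every run satisfies
$$\frac1T\sum_{t=T}^{2T}\operatorname{Gap}(z_t)\gtrsim T^{-1/2-\eta\mu_+}.\tag{4}$$

**Proposition 1 (Generic Games).** Almost every game is regular and has $\mathcal N=\{0\}$ exactly when its two equilibrium states have equal ranks. The regular games with prescribed ranks form an open set.

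**Remark 1.** The null set in Theorem 1(b) cannot be removed. For diagonal $U$ and diagonal $z_0$, the update is classical and converges linearly for small steps [3], [5]. Unless the classical game has a fully mixed equilibrium, almost every perturbation of $z_0$ destroys this rate.

The slow regime also occurs from the standard initialization.

**Example 1.** Let $n_1=2$ and $n_2=3$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and let $v=(0,0,\frac12)$. In terms of the matrix units $E_{ij}$, put
$$N_1=E_{13}+E_{31},\qquad N_2=\mathrm i(E_{13}-E_{31}),\qquad N_3=E_{12}+E_{21},$$
$$U=-\tfrac12\,I\otimes(I-E_{11})+\tfrac18\sum_{i=1}^3(\sigma_i-v_iI)\otimes N_i .$$
This game is regular with ranks $(2,1)$, and $\mu_+\le1/16$. The run from the maximally mixed states satisfies (4).

**Remark 2.** Each row of the table occurs on an open set of games. This follows from Proposition 1, applied to $\frac13\sum_i\sigma_i\otimes\sigma_i$, to $\frac12(E_{22}\otimes I-I\otimes E_{22})$ on two qubits, and to Example 1.

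## IV. Proofs

### A. General Estimates

The first lemma is the usual inequality for optimistic mirror descent [11], [3].

**Lemma 1.** For $w\in\mathcal Z$, let $\mathcal E_t(w)=D(w\|\hat z_t)+\frac14\|z_t-\hat z_t\|_1^2$. Put $d=\|z_{t+1}-\hat z_t\|_1$, $d'=\|\hat z_{t+1}-z_{t+1}\|_1$ and $d''=\|z_t-\hat z_t\|_1$. Then
$$\mathcal E_t(w)-\mathcal E_{t+1}(w)\ge\eta\langle Fw,z_{t+1}\rangle+\tfrac18(d^2+d'^2+d''^2).$$

*Proof.* Two applications of the three-point identity show that $D(w\|\hat z_t)-D(w\|\hat z_{t+1})$ equals
$$\eta\langle Fw,z_{t+1}\rangle+D(\hat z_{t+1}\|z_{t+1})+D(z_{t+1}\|\hat z_t)+\eta\langle F(z_{t+1}-z_t),\hat z_{t+1}-z_{t+1}\rangle .$$
The last term is at least $-\frac18(d+d'')d'\ge-\frac1{16}(d^2+d''^2)-\frac18d'^2$. Pinsker's inequality finishes the proof. ∎

**Lemma 2.** The difference $\bar k_t$ of the logits of two runs satisfies $\|\bar k_{t-1}\|_\circ\le2\|\bar k_t\|_\circ$. Moreover, let $G$ be a closed set of initial logits of positive measure. For every $T$ and every nonzero subspace $\mathcal V$, some two runs from $G$ have $\bar k_T\in\mathcal V\setminus\{0\}$.

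*Proof.* By (2), $\|\bar k_{t+1}\|_\circ\ge\frac34\|\bar k_t\|_\circ-\frac18\|\bar k_{t-1}\|_\circ$. The first claim follows by induction from $\bar k_{-1}=\bar k_0$. Thus $k_0\mapsto k_T$ has a Lipschitz inverse on its image, so the image of $G$ has positive measure. Now apply Fubini's theorem along $\mathcal V$. ∎

**Lemma 3.** Let $A:\mathcal A\to\mathcal A$ be an average of derivatives $\Lambda_P'(a)$, with $a$ in a fixed bounded set. Let $\Pi$ be the projection onto $\mathcal N$ that is orthogonal for $\langle\cdot,A^{-1}\cdot\rangle$. Suppose that
$$x_{t+1}=x_t-\eta AF_A(2x_t-x_{t-1})+f_t .$$
Then $\Pi\Delta x_t=\Pi f_t$. Moreover, there are $\rho<1$ and a norm $\mathsf n$ such that $\xi_t=(I-\Pi)x_t$ satisfies
$$\mathsf n(\xi_{t+1},\xi_t)\le\rho\,\mathsf n(\xi_t,\xi_{t-1})+O(\|f_t\|).$$
All constants, including those comparing $\mathsf n$ with $\|\cdot\|$, are uniform in $A$.

*Proof.* The operator $AF_A$ is skew for $\langle\cdot,A^{-1}\cdot\rangle$, has kernel $\mathcal N$, and does not increase $\|\cdot\|_1$. Its nonzero eigenvalues are therefore $\mathrm i\omega$ with $|\omega|\le1$, and $|\omega|$ is uniformly bounded away from zero. For such an eigenvalue, the characteristic roots of the recursion are
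$$\tfrac12\big(1-2\mathrm i\eta\omega\pm\sqrt{1-4\eta^2\omega^2}\big).$$
They are uniformly separated, and their squared moduli are $\frac12(1\pm\sqrt{1-4\eta^2\omega^2})<1$. Take the Euclidean norm in an eigenbasis. ∎

**Lemma 4.** Let $z\in\mathcal Z$ be positive definite, with $PzP\succeq\kappa P$ and $q(z)\le\kappa/2$. Then $\|\pi_B\log z\|\lesssim\kappa^{-1}\|\log z\|\sqrt{q(z)}$.

*Proof.* Put $k=\log z$. The off-diagonal block of $kz=zk$ reads
$$z_{PP}k_{PQ}-k_{PQ}z_{QQ}=k_{PP}z_{PQ}-z_{PQ}k_{QQ}.$$
The left side has norm at least $\frac\kappa2\|k_{PQ}\|$. Positivity of $z$ gives $\|z_{PQ}\|\lesssim\sqrt{q(z)}$. ∎

### B. Linear Convergence and Implicit Bias

*Proof of Theorem 1(a).* A positive definite equilibrium $w$ has $Fw=0$. Any equilibrium $z$ then has $\langle Fz,w\rangle=0$, so $Fz=0$. Hence the equilibrium set is $\mathcal Z\cap\ker F$.

Let $\mathcal K$ be the space of traceless pairs in $\ker F$. The minimizer $z_*$ of $D(\cdot\|z_0)$ over the equilibria is positive definite, because the entropy has infinite slope at singular matrices. Its optimality condition is $\log z_*-\log z_0\perp\mathcal K$. The range of $F$ and the scalar pairs are orthogonal to $\mathcal K$, so
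$$\log\hat z_t-\log z_*\perp\mathcal K\quad\text{for all }t .$$

By Lemma 1, $D(z_*\|\hat z_t)$ is bounded. Thus $\hat z_t$ stays in a compact set of positive definite pairs, on which $\log$ is Lipschitz. As in [9], let $u$ be the component of $\hat z_t-z_*$ orthogonal to $\mathcal K$. Then
$$D(z_*\|\hat z_t)+D(\hat z_t\|z_*)=\langle\log\hat z_t-\log z_*,u\rangle\lesssim\|\hat z_t-z_*\|\,\|u\| .$$
With Pinsker's inequality, this gives $D(z_*\|\hat z_t)\lesssim\|u\|^2\lesssim\|Fu\|^2=\|F\hat z_t\|^2$.

Since $Fz_*=0$, each member of $Fz$ is orthogonal to the corresponding member of $z_*$. Hence $\|Fz\|\lesssim\|Fz\|_\circ$. Also $\eta Fz_{t+1}=\log\hat z_t-\log\hat z_{t+1}$ modulo scalars. Therefore $\|F\hat z_t\|\lesssim d+d'$ in the notation of Lemma 1.

It follows that $\mathcal E_t(z_*)\lesssim\mathcal E_t(z_*)-\mathcal E_{t+1}(z_*)$, so $\mathcal E_t(z_*)$ decays exponentially. Finally, $\operatorname{Gap}(z_t)^2\lesssim\|z_t-z_*\|^2\lesssim\mathcal E_t(z_*)$. ∎

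### C. Failure of Linear Convergence

*Proof of Theorem 1(b).* Here $Q\ne0$, so $\mathcal B\ne\{0\}$.

*Step 1: the form of a linearly convergent run.* Every game has an integer $p$ such that the $p$-th power of the distance to the equilibrium set is $O(\operatorname{Gap})$ [6, Theorem 4]. Along a linearly convergent run, $z_t$ is therefore exponentially close to some equilibrium $w_t$.

Summing (2) gives representatives $k_t=M_t-C_t$, where $M_t$ converges exponentially fast and $C_t$ is a nonnegative combination of the matrices $Fw_s$. Let $z^\circ$ lie in the relative interior of the equilibrium set. Then $C_t\succeq0$, and its range lies in that of $Fz^\circ$, hence in that of $Q$.

The largest eigenvalue of $k_t$ is bounded above. For a unit vector $v$ of either player, Jensen's inequality thus gives
$$\langle v,z_tv\rangle\gtrsim\exp(-\langle v,C_tv\rangle).$$
For $v$ in the range of $Q$, the left side is exponentially small. Hence $C_t\succeq(\kappa t-O(1))Q$ for some $\kappa>0$. In particular $z^\circ$ is strictly complementary, which proves the second assertion of (b).

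For $v$ in the range of $P$, the inequality bounds $Pz_tP$ from below. Lemma 4 then shows that $\pi_Bk_t$ is exponentially small. So, for some integer $\ell$, the run starts in the closed set $G_\ell$ defined by
$$\|\pi_Ak_t\|\le\ell,\qquad\|\pi_A\Delta k_t\|+\|\pi_Bk_t\|\le\ell e^{-t/\ell},\qquad Qk_tQ\preceq(\ell-t/\ell)Q\qquad(t\ge0).$$
It remains to show that $G_\ell$ is null. For the rest of this proof, constants depend only on the game, $\eta$ and $\ell$.

*Step 2: comparing two runs.* Suppose that $G_\ell$ has positive measure. For each $T$, Lemma 2 gives two runs from $G_\ell$ whose differences $\bar k_t,\bar z_t$ satisfy $\bar k_T\in\mathcal B\setminus\{0\}$. The estimates below are homogeneous, so we rescale the differences to have $\|\bar k_T\|=1$. Put $\beta_t=\pi_B\bar k_t$.

The bounds defining $G_\ell$ hold on the segment between the two logits. We integrate $\Lambda'$ along this segment, using its Lipschitz continuity and applying (3) at block-diagonal points. This gives
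$$\bar z_t=x_t+r_t,\qquad x_t=A\pi_A\bar k_t,\qquad\|r_t\|\lesssim\|\beta_t\|/t+e^{-t/\ell}\|\bar k_t\|.$$
Here $A$ is the average of $\Lambda_P'$ between the two limits of $\pi_Ak_t$. Thus $x_t$ obeys the recursion of Lemma 3, with $x_T=0$ and $\|f_t\|\lesssim\|r_t\|+\|r_{t-1}\|$. The common limit $x_\infty$ of $x_t$ and $\bar z_t$ satisfies $\pi_BFx_\infty=0$, because $\beta_t\to0$.

*Step 3: the future forces $\|x_{T-1}\|\gtrsim1$.* We use a Lyapunov–Perron estimate. Fix $\theta$ with $\max(\rho,e^{-1/\ell})<\theta<1$, and let
$$\Theta=\sup_{t\ge T}\big(\|\bar z_t\|+\theta^{T-t}\|\beta_t\|\big)\in[1,\infty).$$
For $t\ge T-1$ we have $\|\bar k_t\|\lesssim(t-T+2)\Theta$, and hence $\|r_t\|\lesssim\theta^{t-T}\Theta/T$. Put $\Theta'=\|x_{T-1}\|+\Theta/T$. Lemma 3 gives
$$\|\bar z_t\|\lesssim\Theta',\qquad\|\bar z_t-x_\infty\|\lesssim\theta^{t-T}\Theta'.$$
Summing (2) from $t$ to infinity gives
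$$\beta_t=\eta\sum_{s\ge t}\pi_BF(2\bar z_s-\bar z_{s-1}-x_\infty)=O(\theta^{t-T}\Theta').$$
Thus $\Theta\lesssim\|x_{T-1}\|+\Theta/T$, and so $\|x_{T-1}\|\gtrsim1$ for large $T$.

*Step 4: the past forces $x_{T-1}\to0$.* Let $y_j=\limsup_{T\to\infty}\|x_{T-j}\|_1$. Then $y_0=0$, and Lemma 2 gives $y_j\lesssim2^j$. For fixed $j$ we have $f_{T-j}\to0$, so the recursion yields
$$\tfrac34y_j\le y_{j-1}+\tfrac18y_{j+1}\qquad(j\ge1).$$
The finite number $s=\sup_j3^{-j}y_j$ therefore satisfies $\frac34s\le(\frac13+\frac38)s$. Hence $s=0$, contradicting Step 3. ∎

### D. Proof of Convergence

From here through Section IV-F, the game is as in Theorem 2. Let $L$ equal $\log z_*$ on the range of $P$ and zero on the range of $Q$. Work in a basis that diagonalizes $z_*$ and $S$, with positive eigenvalues $\lambda_i$ and $s_j$.

Put $A=\Lambda_P'(L)$, and let $\Pi,\rho$ be as in Lemma 3. Let $B:\mathcal B\to\mathcal B$ multiply the entries $(i,j)$ and $(j,i)$ by $\lambda_i/s_j$. We use the inner products $\langle\cdot,\cdot\rangle_{A^{-1}}$ on $\mathcal A$ and $\langle\cdot,\cdot\rangle_B$ on $\mathcal B$.

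Let $\Gamma=\pi_BF|_{\mathcal N}$, and let $\Gamma^*$ be its adjoint for these inner products. Then $\mu_\pm$ are the extreme eigenvalues of $\Gamma^*\Gamma$. Split each $b\in\mathcal B$ as $b^1+b^0$, with $b^1\in\operatorname{range}\Gamma$ and $b^0\in\ker\Gamma^*$.

**Lemma 5.** The map $\Gamma$ is injective. Moreover, for $z\in\mathcal Z$ and $e=z-z_*$,
$$\|e\|^2\lesssim\operatorname{Gap}(z)\lesssim\|\pi_AFe\|+q(z)+\|e\|^2 .$$

*Proof.* With subscripts denoting players, $\langle z_{*,1},(Fe)_1\rangle=-\langle S_2,e_2\rangle$, and likewise with the players exchanged. These identities control the traces of the two members of $P(Fe)P$, so
$$\|P(Fe)P\|\lesssim\|\pi_AFe\|+q(z).$$

If $x\in\ker\Gamma$, the same identities show that $Fx$ is supported on $Q$. Then $z_*+\epsilon x$ is an equilibrium for small $\epsilon$, so $x=0$.

For the upper bound, every unit vector $v$ satisfies
$$\langle v,(S+Fe)v\rangle\ge(\min_js_j)\|Qv\|^2-\|P(Fe)P\|-3\|Fe\|\,\|Qv\| .$$
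Minimizing over $\|Qv\|$ gives the claim.

For the lower bound, put $g=\operatorname{Gap}(z)$. The bounded matrix $Fz+gI\succeq0$ has inner product at most $2g$ with $z_*$. Its $P$-block is therefore $O(g)$, and its off-diagonal block is $O(\sqrt g)$. Also $q(z)\lesssim\langle S,z\rangle\le g$, so $e-\pi_Ae=O(\sqrt g)$. Hence $(\pi_A+\pi_B)F\pi_Ae=O(\sqrt g)$. The map $(\pi_A+\pi_B)F$ is injective on $\mathcal A$, so $\pi_Ae=O(\sqrt g)$. ∎

For $m=a+b+c$ and real $\tau>0$, define
$$\varphi_\tau(m)=D\big(z_*\,\|\,\Lambda(L-\eta\tau S+m)\big),$$
$$|m|_\tau=\|a\|+\frac{\|b\|}{\sqrt\tau}+\frac{\|c\|}\tau,\qquad J_\tau(m,m')=\langle a,Aa'\rangle+\frac{\langle b,Bb'\rangle}{\eta\tau}.$$
The function $\varphi_\tau$ is convex, with gradient $\Lambda(L-\eta\tau S+m)-z_*$.

**Lemma 6.** There are $\varepsilon_0,\alpha>0$ such that the following hold for large $\tau$ on the ball $|m|_\tau\le\varepsilon_0$. All derivatives are measured in the norm $|\cdot|_\tau$.

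1. The derivatives of $\varphi_\tau$ and of $\tau\partial_\tau\varphi_\tau$ up to order three are bounded uniformly in $\tau$.
2. At points of $\mathcal C$, both functions and their gradients are $O(e^{-\alpha\tau})$.
3. Their Hessians at $m$ are the forms $J_\tau(m',m'')$ and $-J_\tau(b',b'')$, up to errors $O(|m|_\tau+1/\tau)$.

*Proof.* Allow $m$ to be complex, with $|m|_\tau$ at most a small constant. A Hermitian $b\in\mathcal B$ satisfies $b\preceq P+\|b\|^2Q$. The Hermitian part of $L-\eta\tau S+m$ is therefore bounded above, uniformly in $\tau$.

For each player, the trace of the exponential is thus holomorphic and uniformly bounded. It equals $1+O(e^{-\alpha\tau})$ at $m=0$, so it stays within $1/2$ of $1$ on a smaller ball of fixed radius. On this ball $\varphi_\tau$, which is the sum of the logarithms of the two traces minus $\langle z_*,a\rangle$, is holomorphic and bounded. The function $\tau\partial_\tau\varphi_\tau$ is its derivative in the direction $-\eta\tau S$, which has bounded norm. Cauchy's estimates prove item 1.

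At points of $\mathcal C$ the logit is block diagonal, and its $Q$-block is at most a negative multiple of $\tau$. Together with (3), this proves item 2.

At $m=0$, formula (3) gives the Hessian $A$ on $\mathcal A$. On $\mathcal B$ it gives the coefficients
$$\frac{\lambda_i}{\log\lambda_i+\eta\tau s_j}=\frac{\lambda_i}{\eta\tau s_j}+O(\tau^{-2}).$$
All remaining terms, and their $\tau$-derivatives, are exponentially small. Applying $\tau\partial_\tau$ to the displayed coefficient gives $-\lambda_i/(\eta\tau s_j)+O(\tau^{-2})$. This proves item 3 at $m=0$, and item 1 extends it to the ball. ∎

For a run, write
$$k_t=L-\eta tS+m_t,\qquad m_t=a_t+b_t+c_t,\qquad e_t=z_t-z_* .$$
Put $x_t=\pi_Ae_t$, $y_t=\pi_Be_t$, $q_t=q(z_t)$ and $D_t=D(z_*\|z_t)$. Then $D_t=\varphi_t(m_t)$ and $e_t=\nabla\varphi_t(m_t)$. Modulo scalars,
$$\Delta m_t=-\eta F(2e_t-e_{t-1}).\tag{5}$$

**Lemma 7.** Every run satisfies $D_t\to0$, $|m_t|_t\to0$ and $\|a_t\|^2+\|b_t\|^2/t\lesssim D_t+e^{-\alpha t}$.

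*Proof.* Lemma 1 with $w=z_*$ shows that $\sum q_t<\infty$, that $\Delta z_t\to0$, and that $D(z_*\|\hat z_t)$ converges. Since $\|k_t-\log\hat z_t\|_\circ\to0$, the sequence $D_t$ converges too.

As $\log z_t\preceq0$ and $D_t$ is bounded, $P(\log z_t)P$ is bounded. Hence $a_t$ is bounded, and $Pz_tP$ is bounded below by Jensen's inequality. Lemma 4 gives $\|b_t\|\lesssim t\sqrt{q_t}$.

Summing Lemma 1 for arbitrary $w$ shows that the averaged iterates have gap $O(1/t)$. By uniqueness they converge to $z_*$, so (5) gives $m_t=o(t)$.

For fixed $j$ we have $a_{t+j}-a_t=-j\eta\,\pi_AFe_t+o(1)$. Boundedness of $a_t$ forces $\pi_AFe_t\to0$. Since $e_t-x_t=O(\sqrt{q_t})$, it follows that $e_t-\Pi x_t\to0$, and so $\Delta b_t=-\eta\Gamma\Pi x_t+o(1)$.

Let $W_t'=\langle\Gamma^{-1}b_t^1,a_t\rangle$. Since $\pi_AF$ vanishes on $\mathcal N$, equation (5) gives
$$\langle\Gamma^{-1}b^1_t,\Delta a_t\rangle=O\big(\|b_t\|(\sqrt{q_t}+\sqrt{q_{t-1}})\big).$$
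Therefore
$$\Delta W_t'=-\eta\langle x_t,a_t\rangle+o(1)+O\big(t(q_t+q_{t-1})\big).$$
We have $|W'_t|\lesssim t\sqrt{q_t}$ and $\sum\sqrt{q_t}/t<\infty$. Summation by parts shows that $\sum_{t\le T}\Delta W'_t/t$ is bounded. Hence
$$\sum_{t\le T}\frac{\langle x_t,a_t\rangle}t=o(\log T),\qquad\text{while}\qquad\sum_t\frac{\|b_t\|^2}{t^2}<\infty .$$

Thus $\liminf_t(\langle x_t,a_t\rangle+j\|b_t\|^2/t)\le0$ for every $j$. The first term is bounded. So along some subsequence, $\|b_t\|^2/t\to0$ and $\limsup\langle x_t,a_t\rangle\le0$. Convexity gives
$$D_t\le\langle x_t,a_t\rangle+\varphi_t(b_t+c_t),$$
and the last term tends to zero along the subsequence by Lemma 6. Hence the limit of $D_t$ is zero.

Finally, Taylor expansion at $c_t$ gives $\|a\|^2+\|b\|^2/t\lesssim\varphi_t(a+b+c_t)+e^{-\alpha t}$ on a ball $|a+b|_t\le\varepsilon_1$ of fixed radius. Convexity and $D_t\to0$ place $a_t+b_t$ in this ball for large $t$. ∎

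### E. Convergence Rate

Fix $\theta<1$ with $\theta^2>\max(\rho,e^{-\alpha})$. Define the kinetic energy and the two potential energies
$$K_t=\tfrac12\|\Pi x_t\|_{A^{-1}}^2,\qquad V_t^i=\frac{\|b_t^i\|_B^2}{2\eta t}\quad(i=0,1).$$
We state the key lemma for general sequences, because we will also apply it to the difference of two runs. We often omit the index $t$.

**Lemma 8.** Let $m_t$, traceless pairs $e_t$, and numbers $D_t,\Omega_t,\varepsilon_t$ be given for $t\ge T-1$, and suppose that (5) holds for $t\ge T$. Assume that
$$t^{-1/2}\le\varepsilon_t\le\varepsilon_*,\quad\varepsilon_{t+1}\ge\theta\varepsilon_t,\quad\Omega_{t+1}\ge\theta\Omega_t>0,\quad\|a\|^2+\|b\|^2/t\lesssim\Omega .$$
Assume also that, for all $m'$,
$$\langle m',e\rangle=J_t(m',m)+O(\varepsilon\sqrt\Omega\,|m'|_t),\qquad D=\tfrac12J_t(m,m)+O(\varepsilon\Omega),\tag{H1}$$
$$\langle m',\Delta e\rangle=J_t(m',\Delta m)-\frac{J_t(b',b)}t+O\Big(\varepsilon|m'|_t\big(|\Delta m|_t+\sqrt\Omega/t\big)\Big),\tag{H2}$$
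$$\Delta D=\langle e,\Delta m\rangle+\tfrac12J_t(\Delta m,\Delta m)-\frac{V^0+V^1}t+O\Big(\varepsilon\big(|\Delta m|_t^2+\Omega/t\big)\Big).\tag{H3}$$

Put $\nu=\sqrt{\Omega/t}$. If $\varepsilon_*$ is small enough, then for $t\ge T_1=T+\lceil\log^2T\rceil$,
$$A\Delta a=\Gamma^*b/t+O(\varepsilon\nu),\quad\pi_AFe=O(\nu),\quad e-\Pi x=O(\nu),\quad\Delta D=O(\Omega/t).\tag{6}$$
Moreover, there are sequences $W$, $E^0\ge0$, $E^1$ and $g_t\in[\frac12+\eta\mu_-,\frac12+\eta\mu_+]$ such that
$$W=O(\sqrt t\,\Omega),\qquad\Delta W=2\eta(V^1-K)+O(\varepsilon\Omega),\tag{7}$$
$$E^0=V^0+O(\varepsilon\Omega),\quad E^1=K+V^1+O(\varepsilon\Omega),\quad D=E^0+E^1+O(\varepsilon\Omega),\tag{8}$$
$$\Delta E^0=-\frac{E^0}t+O\Big(\frac{\varepsilon\Omega}t\Big),\qquad\Delta E^1=-\frac{g_tE^1}t+O\Big(\frac{\varepsilon\Omega}t\Big).\tag{9}$$
The constants depend only on the game, $\eta$ and the constants in the hypotheses.

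*Proof.* Testing (H1) against $\mathcal A$, $\mathcal B$ and $\mathcal C$ gives
$$x=Aa+O(\varepsilon\sqrt\Omega),\qquad y=\frac{Bb}{\eta t}+O(\varepsilon\nu),\qquad e-x-y=O(\varepsilon\sqrt\Omega/t).\tag{10}$$
The last estimate also uses that $e$ is traceless. In particular $e$ and $\Delta m$ are $O(\sqrt\Omega)$, $y=O(\nu)$, and $|\Delta m|_t\lesssim\|\Delta a\|+\nu$. We will repeatedly use $\sqrt\Omega/t\le\varepsilon\nu$.

*Step 1: the contracting directions.* The range of $AF_A$ is the range of $I-\Pi$. So there is a linear map $R:\mathcal B\to\mathcal A$ with $AF_ARy=(I-\Pi)A\pi_AFy$. Put $\xi=(I-\Pi)(x+Ry)$. Skewness of $F$ gives $\Pi A\pi_AFy=-\Gamma^*B^{-1}y$, so
$$A\pi_AFe=AF_A\xi-\Gamma^*B^{-1}y+O(\varepsilon\sqrt\Omega/t).\tag{11}$$
By (5), $\|\Delta a_t\|\lesssim\|\xi_t\|+\|\xi_{t-1}\|+\nu$. By (H2), both $\Delta x-A\Delta a$ and $\Delta y$ are $O(\varepsilon(\|\Delta a\|+\nu))$. Hence
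$$\Delta\xi_t=-\eta AF_A(2\xi_t-\xi_{t-1})+O\big(\varepsilon(\|\xi_t\|+\|\xi_{t-1}\|+\nu)\big).\tag{12}$$

For small $\varepsilon_*$, Lemma 3 shows that (12) contracts by a factor $\rho'<\theta^2$, with forcing $O(\varepsilon\nu)$. Also $\varepsilon_{t+1}\nu_{t+1}\ge\theta^2\varepsilon_t\nu_t$ and $\varepsilon_T\nu_T\ge\sqrt{\Omega_T}/T$. Therefore
$$\|\xi_t\|\lesssim\varepsilon_t\nu_t\big(1+T(\rho'/\theta^2)^{t-T}\big).$$
So $\xi=O(\varepsilon\nu)$ from time $T_1-3$ on. Substituting into (11), (5) and (H2) proves the first three claims of (6). It also gives
$$\Delta x=\frac{\Gamma^*b}t+O(\varepsilon\nu),\quad\Delta b=-\eta\Gamma\Pi x+O(\nu),\quad\Delta y=-\frac{B\Gamma\Pi x}t+O\Big(\frac{\varepsilon\nu}{\sqrt t}\Big).\tag{13}$$

*Step 2: dissipation.* By (6) and (13),
$$J_t(\Delta m,\Delta m)=\frac{\|\Gamma^*b\|_{A^{-1}}^2}{t^2}+\frac{\eta\|\Gamma\Pi x\|_B^2}t+O(\varepsilon\nu^2).$$
The two main terms add up to $2\eta\mu_t(K+V^1)/t$ for some $\mu_t\in[\mu_-,\mu_+]$.

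Skewness and (5) give $\langle e_t,\Delta m_t\rangle=\eta\langle\Delta e_{t-1},Fe_{t-1}\rangle$. By (10), (11) and (13), the $\mathcal A$-part and the $\mathcal B$-part of this product are the negatives of the same two terms, up to $O(\varepsilon\nu^2)$. The remaining part is $O(\varepsilon\nu^2)$ by (10). Thus (H3) becomes
$$\Delta D=-\frac{V^0+V^1}t-\frac{\eta\mu_t(K+V^1)}t+O(\varepsilon\Omega/t).\tag{14}$$
This proves the last claim of (6).

*Step 3: the virial identity.* Put $W=\langle\Gamma^{-1}b^1,x\rangle_{A^{-1}}$. By (13),
$$\Delta W=-\eta\|\Pi x\|^2_{A^{-1}}+\|b^1\|_B^2/t+O(\varepsilon\Omega),$$
which proves (7).

*Step 4: an almost conserved quantity.* Let $\beta\in\ker\Gamma^*$. Then $\pi_AFB\beta$ is orthogonal to $\mathcal N$, so it lies in the range of $F_A$. We can therefore choose $\zeta(\beta)\in B\beta+\mathcal A$, linearly in $\beta$, with $\pi_AF\zeta(\beta)=0$. By adding an element of $\mathcal N$, we also arrange that $\pi_BF\zeta(\beta)\in\ker\Gamma^*$.

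Define $p_t\in\ker\Gamma^*$ by $\langle\beta,p_t\rangle_B=\langle\zeta(\beta),m_t\rangle$ for all such $\beta$. Then $p=b^0+O(\sqrt\Omega)$. By (5) and (10),
$$\langle\beta,\Delta p\rangle_B=\eta\langle F\zeta(\beta),2e_t-e_{t-1}\rangle=\frac{\langle F\zeta(\beta),\zeta(p)\rangle}t+O(\varepsilon\nu\|\beta\|).$$
Hence $\Delta p=O(\nu)$. For $\beta=p$ the main term vanishes by skewness, so $\Delta\|p\|_B^2=O(\varepsilon\Omega)$.

Now put
$$E^0=\frac{\|p\|_B^2}{2\eta t},\qquad E^1=D+\frac W{4\eta t}-E^0,\qquad g_t=\frac12+\eta\mu_t .$$
Claim (8) follows from (H1), (6) and (10). Claim (9) follows from Step 4, (7) and (14). ∎

*Proof of Theorem 2.* For a run, define
$$\Omega_0=1+D_0,\qquad\Omega_t=\max(D_t,\theta\Omega_{t-1}),\qquad\varepsilon_t=\sqrt{\Omega_t}+\|c_t\|/t+t^{-1/2}.$$
By Lemma 7, $\varepsilon_t\to0$ and $|m_t|_t\lesssim\varepsilon_t$. Since $\|c_t\|/t$ changes by $O(1/t)$ per step, $\varepsilon_{t+1}\ge\theta\varepsilon_t$ for large $t$. Since $\Omega_t\ge\theta^t$, terms of order $e^{-\alpha t}$ are absorbed by every error term.

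By Lemma 6, Taylor expansion of $\varphi_t$ at $c_t$ gives (H1). For (H2) and (H3), first expand $\varphi_t$ between $m_t$ and $m_{t+1}$. Then integrate $\partial_\tau\varphi_\tau$ and its gradient at $m_{t+1}$ over $\tau\in[t,t+1]$, expanding them at $c_{t+1}$. So Lemma 8 applies for large $T$.

By (6), if $\Omega_t=D_t$ at one sufficiently large time, then $D_{t+1}\ge\theta D_t$, and the equality persists forever. Otherwise $\Omega_t$ is eventually geometric. In that case the run converges linearly and all the upper bounds hold.

Assume from now on that $\Omega_t=D_t$ for large $t$. Then $E=E^0+E^1$ equals $D(1+O(\varepsilon))$. By (9), $E_{t+1}\le(1-(\frac12-o(1))/t)E_t$. Hence $D_t\lesssim t^{-2/5}$, and summing (5) gives $\varepsilon_t\lesssim t^{-1/5}$. The relative errors in (9) are therefore summable.

*Case (a).* Here $K=V^1=0$, so (8) and (9) show that $tD_t$ has a positive finite limit. Thus $\|b_t\|\asymp1$ and $\nu\asymp1/t$. By (6) and (10), $\|e_t\|\asymp1/t$. Lemma 5 gives $\operatorname{Gap}(z_t)\gtrsim t^{-2}$.

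For the upper bound, we now know that $\varepsilon\lesssim t^{-1/2}$ and $|\Delta m|_t\lesssim\|\Delta a\|+t^{-3/2}$. By (H2), both $\Delta x-A\Delta a$ and $\Delta y$ are $O(\varepsilon\|\Delta a\|+t^{-2})$. Equation (11) reads $\pi_AFe=F_A\xi+O(t^{-2})$. The error in (12) thus improves to
$$O\big(\varepsilon(\|\xi_t\|+\|\xi_{t-1}\|)+t^{-2}\big).$$
Lemma 3 gives $\xi=O(t^{-2})$, and (10) gives $q_t=O(t^{-2})$. Lemma 5 now yields $\operatorname{Gap}(z_t)\lesssim t^{-2}$. The statement about almost every run is Theorem 1(b).

*Case (b).* By (9), $D_t\lesssim t^{-\min(1,\,1/2+\eta\mu_-)}$. By Lemma 5, (6) and (10), $\operatorname{Gap}(z_t)\lesssim D_t+\sqrt{D_t/t}$. This proves the upper bound.

Suppose now that $\eta\mu_+<1/2$, and put $\chi=E^1/E\in[-O(\varepsilon),1]$. Then (9) gives
$$\Delta\chi=\frac{(1-g_t)\chi(1-\chi)}t+O(t^{-6/5}),\qquad\Delta\log E=-\frac{g_t\chi+1-\chi}t+O(t^{-6/5}).$$
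Up to summable errors, $\chi$ is nondecreasing. So it converges, and $\sum\chi(1-\chi)/t$ converges too. The limit of $\chi$ is therefore $0$ or $1$.

If $\chi\to1$, then $\sum(1-\chi)/t<\infty$, so $D_t\gtrsim t^{-1/2-\eta\mu_+}$. On $[T,2T]$ we have $D_t\asymp D_T$ and $K+V^1=(1+o(1))D$. Summing (7) over this interval gives $\sum(V^1-K)=o(TD_T)$. Hence $\sum K\gtrsim TD_T$. Since $\operatorname{Gap}(z_t)\gtrsim K_t$ by Lemma 5, inequality (4) follows.

If $\chi\to0$, then approximate monotonicity gives $\chi=O(t^{-1/5})$. Hence $D_t\asymp1/t$ and $K+V^1\lesssim t^{-6/5}$. It follows that $\|e_t\|\lesssim t^{-3/5}$ and $\|b^1_t\|\lesssim t^{-1/10}$. By (5) and (6), there is an integer $\ell$ with
$$|m_t|_t\le\ell t^{-1/2},\qquad|\Delta m_t|_t\le\ell t^{-11/10}\qquad(t\ge1).\tag{15}$$
Runs with eventually geometric $\Omega_t$ also satisfy (15) for some $\ell$. Lemma 9 below therefore completes the proof. ∎

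### F. Almost Every Run Is Slow

**Lemma 9.** Suppose that $\mathcal N\ne\{0\}$ and $\eta\mu_+<1/2$. For each $\ell$, the initializations that satisfy (15) form a null set.

*Proof.* The set is closed. Suppose that it has positive measure. For large $T$, Lemma 2 gives two runs from it whose logits at time $T$ differ by a nonzero element of $A^{-1}\mathcal N$.

In this proof, $m_t$ and $e_t$ denote the differences of their logits and of their states, rescaled so that $\|m_T\|=1$. These differences satisfy (5). Constants depend only on the game, $\eta$ and $\ell$, and $o(1)$ refers to $T\to\infty$.

*Step 1: Lemma 8 applies.* We have $e_t=H_tm_t$, where $H_t$ is the average of $\nabla^2\varphi_t$ over the segment between the two runs. The bounds (15) hold along this segment. By Lemma 6,
$$\langle m',H_tm''\rangle=J_t(m',m'')+O(t^{-1/2}|m'|_t|m''|_t),\tag{16}$$
$$\langle m',(\Delta H_t)m''\rangle=-J_t(b',b'')/t+O(t^{-11/10}|m'|_t|m''|_t).$$
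Put
$$D_t=\tfrac12\langle m_t,H_tm_t\rangle,\qquad\varepsilon_t=t^{-1/10},\qquad\Omega_t=\frac1t\max_{T-1\le s\le t}s|m_s|_s^2 .$$
Hypothesis (H1) follows from (16). Hypotheses (H2) and (H3) follow from the identities
$$\Delta e_t=H_t\Delta m_t+(\Delta H_t)m_{t+1},$$
$$\Delta D_t=\langle e_t,\Delta m_t\rangle+\tfrac12\langle\Delta m_t,H_t\Delta m_t\rangle+\tfrac12\langle m_{t+1},(\Delta H_t)m_{t+1}\rangle .$$

*Step 2: the state at time $T_1$.* Let $M$ be the maximum of $\|m_t\|$ on $[T-1,T_1]$. Lemma 2 gives $\|m_{T-1}\|\lesssim1$. By (16), $e_t=Aa_t+O(T^{-1/2}M)$ on this interval. So $Aa_t$ obeys the recursion of Lemma 3 with forcing $O(T^{-1/2}M)$. Therefore
$$\|a_t\|\lesssim1+T^{-1/2}M\log^2T,\qquad M\lesssim(1+T^{-1/2}M\log^2T)\log^2T .$$
It follows that $M\lesssim\log^2T$, that $\|a_t\|\lesssim1$, and that $\Pi Aa_t=Am_T+o(1)$. At time $T_1$ we thus have $\Omega\asymp1$, $E^1\asymp1$ and $E^0=o(1)$.

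*Step 3: $E^1$ stays dominant.* For $t\ge T_1$, let $M_t=\max_{T_1\le s\le t}s(E_s^0+E_s^1)$, so that $M_t\gtrsim T$. By Step 2, (H1) and (8), for $T-1\le s\le t$,
$$\|a_s\|^2+\|b_s\|^2/s+\|e_s\|^2\lesssim\big(M_t+o(t\Omega_t)\big)/s .$$
Summing (5) gives the same bound for $\|c_s\|^2/s^2$. Hence $t\Omega_t\lesssim M_t$.

Recall that $g_s<1$ and that $\sum_{s\ge T}\varepsilon_s/s=o(1)$. By (9), on $[T_1,t]$ the sequence $sE^0_s$ is constant and the sequence $sE_s^1$ is nondecreasing, each up to a total error $o(M_t)$. Thus $M_t\le tE^1_t+o(M_t)$, and so $\Omega_t\lesssim E^1_t$ for all $t\ge T_1$.

Now fix a large $T$. Equation (9) gives
$$E^1_{t+1}\ge\Big(1-\frac{1/2+\eta\mu_+}t-O(t^{-11/10})\Big)E^1_t,$$
so $tE_t^1\to\infty$. But $tE^1_t\lesssim t\Omega_t$, which is bounded in $t$ by (15). This is a contradiction. ∎

### G. Generic Games and the Example

*Proof of Proposition 1.* We count dimensions, as is done for semidefinite programs in [12]. Fix $U$, and consider the games $U+C_1\otimes I-I\otimes C_2$. A pair $z$ is an equilibrium of such a game exactly when
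$$(C_1,C_2)=S-Fz+\text{a scalar pair},\qquad S\succeq0,\quad zS=0 .$$
The map $(z,S)\mapsto z-S$ identifies these pairs $(z,S)$ with the Hermitian pairs whose two positive parts have trace one. This semialgebraic set has dimension $n_1^2+n_2^2-2$. Its part where $z-S$ is singular has smaller dimension. So, for almost every $(C_1,C_2)$, all equilibria are strictly complementary.

This forces uniqueness. Indeed, equilibria $z,z'$ satisfy $\langle Fz,z'\rangle=0$ by skewness, so strictly complementary equilibria share one support. If $z\ne z'$, extending the segment between them eventually produces an equilibrium that is not strictly complementary.

Let $r_1,r_2$ be the ranks. The map $F_A$ exchanges two spaces of dimensions $r_1^2-1$ and $r_2^2-1$, so it is singular when $r_1\ne r_2$. When $r_1=r_2$, singularity is an algebraic condition on $P$ that does not involve $(C_1,C_2)$. For almost every $U$, it fails at a fixed reference projector. It then defines a lower-dimensional subset of the connected product of Grassmannians, and the same count excludes it for almost every $(C_1,C_2)$. Fubini's theorem proves the first assertion.

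For openness, all equilibria of a game near a regular game lie near $z_*$, and their slacks lie near $S$. They are therefore strictly complementary, with the same ranks, and the equilibrium is again unique. ∎

*Proof for Example 1.* We have $\|U\|_{op}\le15/16$. The pair $z_*=(\frac12I+\frac14\sigma_3,E_{11})$ has slack $S=(0,\frac12(I-E_{11}))$, so it is a strictly complementary equilibrium. Any equilibrium must have $Y=E_{11}$. Then $Fz\succeq0$ forces $\langle\sigma_i,X\rangle=v_i$ for all $i$. So the game is regular.

For $x=\sum u_i\sigma_i\in\mathcal A=\mathcal N$, we have $\|\Gamma x\|_B^2=\|u\|^2/4$. Pinsker's inequality gives $\|x\|^2_{A^{-1}}\ge\|x\|_1^2=4\|u\|^2$. Hence $\mu_+\le1/16$.

From the maximally mixed states, (5) keeps $c_t=0$ and $b_t\in\operatorname{span}(N_i)=\operatorname{range}\Gamma$. So $V^0=0$. By the proof of Theorem 2, inequality (4) holds unless $\omega_t=|m_t|_t$ decays exponentially.

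In this game $\|x_t\|\lesssim\|a_t\|$. Also $\|y_t\|\lesssim\|b_t\|/t$ by Lemma 6, because $y$ vanishes when $b=0$. The increments of $a$ depend only on $y$, and those of $b$ only on $x$. Hence
$$|\omega_{t+1}-\omega_t|\lesssim t^{-1/2}(\omega_t+\omega_{t-1}).$$

The run with $k_0=L$ has $m_t=0$ for all $t\ge0$. Comparing with it, Lemma 2 gives $\|m_t\|\gtrsim2^{-t}$ for our run. Thus $\omega_t\ge\omega_{t-1}/3$ infinitely often. Once this holds at a large time, the last display makes it persist and gives $\omega_{t+1}/\omega_t\to1$. So $\omega_t$ does not decay exponentially. ∎

## V. Conclusion

A full-rank equilibrium is necessary and sufficient for OMMWU to converge linearly from a set of initializations of positive measure. In almost every other game, the ranks of the equilibrium states decide the rate. Equal ranks give a gap of order $t^{-2}$. Unequal ranks leave a weakly damped oscillation between the weights of one state and the support of the other, and for small steps this makes the last iterate slower than the average.

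Three questions are not settled here. Our upper bounds hold for every initialization, but we do not decide in general when the maximally mixed states lie in the exceptional null sets. In Theorem 2(b) we locate the exponent between $\frac12+\eta\mu_-$ and $\frac12+\eta\mu_+$ without determining it. Finally, for games that are neither regular nor have a full-rank equilibrium, we rule out linear convergence but give no rate.
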